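# When a Placebo Test Can Replace the Parallel Trends Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Difference-in-Differences (DiD) with staggered adoption when (i) untreated trends are unrestricted, (ii) treatment effects are unrestricted, and (iii) adoption may respond to past and future untreated trends. Selection is limited only by an overlap condition: given those trends, no cluster's probability of adopting in any one period exceeds a fixed multiple of the average rate. Let $K$ be the number of adoptions and $M$ the number of untreated cluster-periods. If $K^2/M\to0$, a placebo test makes the usual DiD inference valid, simultaneously for all group-time effects and aggregations at a given horizon. This costs nothing asymptotically when trends are in fact parallel. If $K^2/M$ does not vanish, no procedure achieves this. For the on-impact effect in a Gaussian model, we find the exact cost of dropping parallel trends and a procedure that attains it.

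## 1 Introduction

Difference-in-Differences (DiD) turns a comparison of trends into a causal effect by assuming that treated and untreated units would have moved in parallel. Callaway and Sant'Anna (2021) showed how to do this under staggered adoption: identify an effect for each cohort and period, aggregate, and report simultaneous confidence bands. They also estimate placebo effects in untreated periods, and their application ends with a warning because some of these are significant.

Their theory does not say what would have been learned had the placebos been zero. In the usual formulation the answer is nothing. Parallel trends concerns outcomes that are never observed, and pre-tests often miss even those violations that begin before treatment (Roth, 2022).

In this article, we determine when a placebo test can replace the assumption. Treatment is assigned to clusters, such as states, and cluster means are observed with sampling error. We drop parallel trends and strengthen overlap: conditional on every cluster's entire untreated path, each cluster adopts in each period with probability at most $h$. Adoption can still be much more likely just before a boom or just after a slump.

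The idea is that a trend deviation biases DiD only if it coincides with an adoption. When adoption dates are hard to predict, most deviations fall on untreated cells, where they are visible. The mean squared deviation over $M$ such cells can be measured to accuracy $M^{-1/2}$, so the bias can be bounded to accuracy $M^{-1/4}$. With $K$ adoptions, the standard error is of order $K^{-1/2}$. The bound is therefore negligible when $K^2/M\to0$.

We prove three results along these lines.

1. A finite-sample inequality bounds all cluster-specific DiD biases at once by the placebo sum of squares (Theorem 1). It allows covariates, anticipation and dependent adoption decisions. It yields a placebo test that needs only second moments (Theorem 2).
2. Suppose $h$ is a fixed multiple of the average adoption rate. An interval can be valid without parallel trends, and have the usual length under parallel trends, if and only if $K^2/M\to0$ (Theorem 3).
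3. For the on-impact effect with Gaussian errors, we find the optimal one-sided confidence bound, including its constant, on both sides of this threshold. We also give conditions under which it is exactly optimal to pre-test and then report a fixed-length interval (Theorem 4).

The test must use squared cluster-level placebos. The leads in an event-study plot cannot play this role (Remark 3).

**Recent Related Literature:** Existing methods that learn from pre-trends assume a link between violations before and after treatment. Manski and Pepper (2018) and Rambachan and Roth (2023) bound one by the other. Mikhaeil and Harshaw (2026) justify pre-testing by assuming such a bound whenever pre-trends are small. De Chaisemartin (2026) and Arora (2027) assume that the distribution of violations is stable over time. We derive a link from the adoption process and leave trends unrestricted. Chen, Sant'Anna and Xie (2025) use the overidentifying restrictions of DiD for efficiency, while maintaining parallel trends.

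Athey and Imbens (2022) and Shaikh and Toulis (2021) also treat dates as random, but exclude selection on unobserved trends. Rambachan and Roth (2020) allow such selection and write the bias as a covariance between adoption probabilities and trends.

Our assumption is a one-sided, dynamic version of the sensitivity models of Rosenbaum (1987) and Tan (2006). Bounding bias by outcome dispersion is familiar in that literature (Huang and Pimentel, 2025). So is the fact that only between-cluster variation can confound a clustered treatment (Hansen, Rosenbaum and Small, 2014; Strezhnev, 2026). These are the closest earlier ideas. To our knowledge, the threshold, the finite-sample inequality and the optimality results are new.

Several of our tools are classical. The fourth-root rate appears in Li (1989), and our mixture argument follows Ingster and Suslina (2003). The stopping argument is in the spirit of Lenglart (1977). The affine confidence bound and its optimality criterion follow Donoho (1994) and Armstrong and Kolesár (2018).

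**Organization of the paper:** Section 2 gives the identification result. Section 3 develops the test, the threshold and the optimal procedures. Section 4 reports magnitudes, and Section 5 concludes. Proofs are in Appendix A.

## 2 Identification

### 2.1 Setup

There are $N$ clusters. Cluster $i$ adopts an irreversible treatment at date $G_i\in\{1,2,\dots\}\cup\{\infty\}$. We study cohorts $g=1,\dots,T$ at event time $e\ge0$ and allow $\delta\ge0$ periods of anticipation. Put $L=e+\delta+1$. Outcomes are available in periods $-\delta,\dots,T+e$, and adoptions are recorded through $T+e+\delta$.

Let $m_{it}(g)$ be the population mean outcome of cluster $i$ in period $t$ if it adopts at $g$. Let $m_{it}(0)$ be the mean if it never adopts. The untreated long difference relevant to cohort $g$ is
$$\mu_{ig}=m_{i,g+e}(0)-m_{i,g-\delta-1}(0).$$
Let $X_{ig}\in\mathbb R^k$ be observed covariates that include a constant. All probabilities are conditional on the arrays $\mu$ and $X$, which are arbitrary. Outcome levels and treatment effects may be random and may depend on the dates in any way.

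The risk set, the cohort and the not-yet-treated comparison group are
$$R_g=\{i:G_i\ge g\},\qquad D_g=\{i:G_i=g\},\qquad C_g=\{i:G_i\ge g+L\}.$$
Sums over $g$ run from $1$ to $T$. Write $n_g=|D_g|$, $K=\sum_g n_g$ and $M=\sum_g(|C_g|-k)$.

### 2.2 The Treatment Effect Parameters

For $i\in D_g$, let $\tau_i=m_{i,g+e}(g)-m_{i,g+e}(0)$. We consider all parameters $\theta_w=\sum_i w_i\tau_i$, where the sum is over the $K$ adopters and the weights may depend on the dates.

Averaging within cohort $g$ gives the group-time effect $ATT(g,g+e)$ for the clusters in the study. Averaging over all adopters gives the event-study parameter
$$\theta=\frac1K\sum_i\tau_i .$$

### 2.3 Identifying Assumptions

**Assumption 1** (Limited Anticipation). $m_{it}(g)=m_{it}(0)$ whenever $t<g-\delta$.

**Assumption 2** (Overlap Given Untreated Trends). Let $\mathcal F_t$ record all adoptions before $t$. Then $P(G_i=t\mid\mathcal F_t)\le h$ for all $i$ and all $t\ge1$.

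Since we condition on $\mu$, Assumption 2 says that knowing all untreated trends would not let one pinpoint an adoption date. Below the ceiling $h$, hazards can depend arbitrarily on those trends, and they can be zero. The assumption fails if a particular shock triggers the policy with certainty. Like any identifying assumption, it cannot be fully tested.

We say that *trends are parallel* if, for each $g$, $\mu_{ig}$ is a linear function of $X_{ig}$. We never assume this for validity. It is the benchmark at which we measure the length of intervals. It is a cluster-level condition, and is stronger than parallel trends between cohort averages.

### 2.4 Identification without Parallel Trends

Let $\mathcal O$ be the observable event that, for every $g$, the matrix $V_g=\sum_{C_g}X_{ig}X_{ig}'$ is invertible and
$$\sum_{R_g\setminus C_g}X_{ig}X_{ig}'\preceq V_g.$$
Without covariates, this says that each comparison group is nonempty and contains at least half of its risk set.

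Under Assumption 1, the observed population long difference is $\mu_{ig}$ on $C_g$ and $\mu_{ig}+\tau_i$ on $D_g$. Let $\gamma_g$ be the least squares coefficient of $\mu_{ig}$ on $X_{ig}$ over $C_g$. The outcome regression DiD estimand for $i\in D_g$ is then $\tau_i+b_i$, with bias
$$b_i=\mu_{ig}-X_{ig}'\gamma_g .$$
The vector $b\in\mathbb R^K$ is unobserved. Its identified counterpart is the placebo sum of squares
$$Q=\sum_gQ_g,\qquad Q_g=\sum_{i\in C_g}(\mu_{ig}-X_{ig}'\gamma_g)^2 .$$

**Theorem 1.** *Under Assumptions 1 and 2, for all $A\ge0$ and $u>0$,*
$$P\big(\mathcal O,\ Q\le A,\ \|b\|^2>u\big)\le Lh\Big(2+\frac{4A}{u}\Big).$$

Take $A=0$ and let $u\downarrow0$. The probability that $\mathcal O$ holds and all placebos vanish, while even one DiD estimand is biased, is at most $2Lh$. This bound does not grow with the number of clusters or cohorts. Since $|w'b|\le\|w\|\|b\|$, the theorem also controls every aggregation at once.

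**Remark 1.** The guarantee averages over adoption dates, as it must: given the dates, $Q$ does not restrict $b$. A term of order $h$ is also unavoidable, because a single large deviation can be hidden by an adoption with probability $h$.

## 3 Estimation and Inference

### 3.1 A Placebo Test for Group-Time and Summary Parameters

Split each cluster's sample into two halves. Each half gives an estimate of every observed long difference.

**Assumption 3** (Sampling). Given the dates, the two vectors of estimation errors are independent, have mean zero, and have covariance matrices bounded by $\sigma^2I$.

This allows panels or repeated cross sections, heteroskedasticity and serial correlation. It requires that adoption respond to cluster trends and not to sampling errors.

Let $\hat\tau_i$ be the DiD estimate computed from the average of the two halves. For the test, compute the comparison-group regression residuals separately in each half. Let $\hat Q$ be the inner product of the two residual vectors. For a tuning constant $\lambda>0$, the test *passes* if $\mathcal O$ holds and
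$$\hat Q\le\tfrac12\lambda\sigma^2\sqrt{NT}.$$

**Theorem 2.** *Let Assumptions 1–3 hold. For $\eta>0$, put*
$$\zeta=\frac4{\lambda^2}+\frac8{\lambda\sqrt{NT}}+2Lh+\frac{4\lambda Lh\sqrt{NT}}{\eta^2}.$$

*(i) The probability that the test passes and $\|b\|>\eta\sigma$ is at most $\zeta$.*

*(ii) If trends are parallel, the probability that $\mathcal O$ holds and the test fails is at most $4/\lambda^2$.*

*(iii) Let intervals $I_w$ cover the estimands $\theta_w+w'b$ with probability at least $1-\alpha$, simultaneously over some family of weights. Extend both ends of each $I_w$ by $\eta\sigma\|w\|$. The probability that the test passes and some extended interval misses $\theta_w$ is at most $\alpha+\zeta$.*

Covering the estimands is a sampling problem that does not involve parallel trends. The standard error of $\sum_iw_i\hat\tau_i$ is typically of order $\sigma\|w\|$.

If $Lh\sqrt{NT}\to0$, we can let $\lambda\to\infty$ and $\eta\to0$ so that $\zeta\to0$. The usual bands then become valid for causal effects after a negligible extension. In this limit, $\sigma$ and $h$ need only be known up to constant factors. A union bound handles any fixed set of event times.

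### 3.2 The Threshold for Inference at No Cost

We now show that this condition cannot be improved, even with Gaussian errors of known variance.

**Assumption 4** (Gaussian Model). There are no covariates and $\delta=0$. The data are the dates and the one-period changes in cluster means. The changes are observed with iid $N(0,1)$ errors, independent of everything else. Given $\mathcal F_t$, adoptions in period $t$ are independent across clusters.

Let $\mathcal P$ contain all laws satisfying Assumptions 1, 2 and 4. Fix $\alpha\in(0,1/2)$. An interval $I$, possibly randomized or unbounded, is *honest* if
$$\limsup\ \sup_{P\in\mathcal P}P(K\ge1,\ \theta\notin I)\le\alpha .$$
A failed pre-test corresponds to reporting $I=\mathbb R$.

Under the benchmark law $P_\vartheta$, untreated means are zero and every effect equals $\vartheta$. Clusters adopt independently, with hazard $q$ in periods $1,\dots,T$ and zero afterwards. Put
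$$\bar K=N\{1-(1-q)^T\},\qquad \bar M=\bar K/q.$$
We consider sequences of designs with
$$q\to0,\qquad qT=O(1),\qquad \bar K\to\infty,\qquad h=\Gamma q\ \text{ for a fixed }\Gamma>1 .$$
The number of periods may be fixed or growing. Under the benchmark, $K/\bar K$ and $M/\bar M$ tend to one. Define
$$\kappa=(h-q)\sqrt{2\bar M}=\sqrt2\,(\Gamma-1)\,\frac{\bar K}{\sqrt{\bar M}} .$$

Let $\hat\theta=K^{-1}\sum_i\hat\tau_i$, and let $s$ be the standard deviation of its sampling error given the dates. Write $z_x=\Phi^{-1}(x)$. The *usual interval* is $\hat\theta\pm z_{1-\alpha/2}s$.

**Theorem 3.** *Fix any event time $e\ge0$.*

*(i) There is an honest interval whose length, divided by that of the usual interval, tends to one in $P_0$-probability if and only if $\bar K^2/\bar M\to0$.*

*(ii) For every honest interval $I$, every $\nu>0$ and every $c\in(0,2)$,*
$$\liminf P_0\Big(\operatorname{length}(I)\ge c\sqrt{\kappa\nu/\bar K}\Big)\ge\Phi(z_{1-2\alpha}-\nu).$$

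The scale $\sqrt{\kappa/\bar K}$ in part (ii) is a constant times $\bar M^{-1/4}$. If a fixed share of clusters eventually adopts, the condition in part (i) reads $T/N\to\infty$. If $T$ is fixed, it reads $\bar K=o(\sqrt N)$.

The least favorable laws have a simple interpretation. Each cluster-period is a window of opportunity with probability $\pi=1/\Gamma$. Windows make adoption possible, and they also shift the untreated trend.

Formally, draw iid $\xi_{it}\sim\text{Bernoulli}(\pi)$ for $1\le t\le T$. Give cluster $i$ the hazard $h\xi_{it}$, independently across clusters. Set its untreated one-period change to
$$\pm a(\xi_{it}-\pi'),\qquad \pi'=\frac{\pi(1-h)}{1-q}. \tag{3.1}$$
After $T$, hazards and untreated changes are zero. An adopter's mean changes by $\vartheta$ at adoption and is constant afterwards. Let $P_\vartheta^\pm$ denote the resulting mixtures over $\xi$. Lemma A.4 shows that the dates have their benchmark distribution. It also shows that, given the dates, the deviations in untreated cells are iid with mean zero.

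**Remark 2.** If clusters experience sizable shocks, Theorems 1 and 2 still apply with larger $A$, $\lambda$ and $\eta$, and the intervals widen. Some widening is necessary. For fixed $a$, the data under $P_\vartheta^+$ could equally have come from random timing with iid shocks. The two explanations give limiting effects that differ by $a(1-\pi')$.

**Remark 3.** An event-study lead is a linear function of untreated cells. Under $P_\vartheta^+$, the deviations add to it a term with mean zero and variance at most $a^2$ times its sampling variance. Now let $a\to0$ with $a\sqrt{\bar K}\to\infty$. Any fixed number of leads behave asymptotically as under parallel trends, while the bias is an unbounded number of standard errors. This happens even when $\bar K^2/\bar M\to0$.

### 3.3 The Exact Cost for the On-Impact Effect

Let $e=0$. Let $J$ be the sum, over all $g$, of squared deviations of the observed changes in $C_g$ from their mean. Put
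$$W=\frac{J-M}{\sqrt{2M}},\qquad \hat\kappa=\Big(h-\frac KM\Big)\sqrt{2M}.$$

Let $\mathcal E$ be the observable event that $K\ge\underline K$, at least $c_0N$ clusters are untreated at $T$, and $K/M\le(1-c_0)h$. Here $\underline K\to\infty$ with $\underline K=o(\bar K)$, and $c_0>0$ is small enough that $P_0(\mathcal E)\to1$.

For one-sided inference, define, for $\kappa,\Delta>0$,
$$\ell(\kappa,\Delta)=\max_{0\le\nu\le\Delta}\Big\{\sqrt{\kappa\nu}+\sqrt{\Delta^2-\nu^2}\Big\}=\min_{\omega>0}\Big\{\frac\kappa{4\omega}+\Delta\sqrt{1+\omega^2}\Big\}. \tag{3.2}$$
Fix $p\in(\alpha,1)$ and set $\Delta=z_{1-\alpha}+z_p$. Let $\omega$ attain the minimum at $\hat\kappa$, and define
$$\underline\theta^*=\hat\theta-s\Big(\omega W+\frac{\hat\kappa}{4\omega}+z_{1-\alpha}\sqrt{1+\omega^2}\Big)$$
on $\mathcal E\cap\{W\le\bar W\}$. Set $\underline\theta^*=-\infty$ otherwise.

For two-sided inference, fix a pre-test level $\beta\in(0,1/2)$. Let $\psi_c(x)=\Phi(x-c)+\Phi(-x-c)$, and let $c(\kappa)$ be the value of $c$ that solves
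$$\max_{\nu\ge0}\ \Phi(z_{1-\beta}-\nu)\,\psi_c(\sqrt{\kappa\nu})=\alpha. \tag{3.3}$$
Let $I^*=\hat\theta\pm c(\hat\kappa)s$ on $\mathcal E\cap\{W\le z_{1-\beta}\}$, and $I^*=\mathbb R$ otherwise.

**Theorem 4.** *Let $e=0$.*

*(i) Every honest interval $[\underline\theta,\infty)$ satisfies*
$$\limsup P_0\Big(\sqrt{\bar K}\,(\theta-\underline\theta)<\ell(\kappa,\Delta)\Big)\le p .$$
*If $\bar W\to\infty$ slowly enough, then $[\underline\theta^*,\infty)$ is honest, and for it this probability tends to $p$.*

*(ii) The interval $I^*$ is honest. Suppose also that $\kappa\to\kappa_0\in(0,\infty)$ and $c(\kappa_0)^2>\kappa_0(z_{1-\alpha}+z_{1-\beta})$. Then*
$$\liminf\ \inf_\vartheta P_\vartheta\Big(\operatorname{length}(I)\le 2c/\sqrt{\bar K}\Big)\ge1-\beta$$
*holds for $I=I^*$ whenever $c>c(\kappa_0)$. It holds for no honest interval when $c<c(\kappa_0)$.*

A researcher who assumes parallel trends attains $\Delta/\sqrt{\bar K}$ as the $p$-quantile of $\theta-\underline\theta$. By part (i), the exact cost of giving up that assumption is the factor $\ell(\kappa,\Delta)/\Delta$. This holds whether $\kappa$ vanishes, stays bounded or diverges. The factor tends to one as $\kappa\to0$ and is asymptotic to $\sqrt{\kappa/\Delta}$ as $\kappa\to\infty$.

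Both procedures have the same coverage and precision under any common time effects and any heterogeneous treatment effects.

## 4 Numerical Illustration

The table evaluates (3.2) and (3.3) for $\alpha=\beta=0.05$ and $p=1/2$. The inequality required in Theorem 4(ii) holds for every $\kappa$ shown.

| | Parallel trends assumed | $\kappa=0.12$ | $\kappa=0.5$ | $\kappa=1$ | $\kappa=4$ |
|---|---|---|---|---|---|
| One-sided, $\ell(\kappa,\Delta)$ | 1.64 | 1.81 | 2.08 | 2.33 | 3.32 |
| Two-sided, $c(\kappa)$ | 1.96 | 1.96 | 2.23 | 2.57 | 3.92 |

Let $\Gamma=2$, and suppose there are 20 adoptions over 20 years. Among 3,000 counties, $\kappa\approx0.12$, so the conventional critical value suffices after the pre-test. Among 50 states, $\kappa\approx1$, and the interval must be about 30% longer. These figures are asymptotic and ignore terms that vanish with $h$ and $1/K$.

## 5 Conclusion

When adoption dates cannot be pinpointed from untreated trends, placebo comparisons limit the bias of DiD. Whether they limit it enough depends on $K^2/M$. When this ratio vanishes, parallel trends can be tested instead of assumed, at no first-order cost. Otherwise some cost is unavoidable.

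The finite-sample bounds allow covariates and non-Gaussian errors, and the threshold holds at every fixed event time. We have obtained exact constants only for the on-impact effect in the Gaussian model.

## Appendix A: Proofs of Main Results

We begin with four auxiliary lemmas. Let $r_{ig}$ be the least squares residual of $\mu_{ig}$ on $X_{ig}$ over the whole risk set $R_g$. It is $\mathcal F_g$-measurable. Put $H_g=R_g\setminus C_g$ and
$$S_g=\sum_{R_g}r_{ig}^2,\qquad U_g=\sum_{H_g}r_{ig}^2,\qquad S=\sum_gS_g,\qquad U=\sum_gU_g .$$

**Lemma A.1.** *Suppose $V_g$ is invertible and $\sum_{H_g}X_{ig}X_{ig}'\preceq\rho V_g$ with $\rho\le1$. Then*
$$S_g\le Q_g+2U_g,\qquad \sum_{D_g}(b_i-r_{ig})^2\le\rho^2U_g .$$
*In particular, $\|b\|^2\le4U$ on $\mathcal O$.*

**Proof.** Write $\mu_{ig}-X_{ig}'\gamma_g=r_{ig}+X_{ig}'d$. The normal equations on $C_g$ and $R_g$ give
$$V_gd=-\sum_{C_g}X_{ig}r_{ig}=\sum_{H_g}X_{ig}r_{ig}.$$
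By Cauchy–Schwarz, $d'V_gd\le(\rho\,d'V_gd\cdot U_g)^{1/2}$. Hence $d'V_gd\le\rho U_g$ and $\sum_{H_g}(X_{ig}'d)^2\le\rho^2U_g$. This proves the second inequality, because $D_g\subseteq H_g$.

Orthogonality on $C_g$ gives $S_g-U_g=Q_g+d'V_gd$, which proves the first. The last claim follows from the triangle inequality. ∎

**Lemma A.2.** *Let Assumption 2 hold, and fix $A\ge0$ and $y>0$. There are $\mathcal F_g$-measurable weights $f_g\in[0,1]$ such that $\sum_gf_gS_g\le A+2y$ and $\tilde U=\sum_gf_gU_g$ satisfies*
$$E\tilde U\le Lh(A+2y).$$
*On $\mathcal O\cap\{Q\le A,\ \tilde U<y\}$, all $f_g$ equal one.*

**Proof.** Let
$$f_g=\min\Big\{1,\ \Big(A+2y-\sum_{t<g}S_t\Big)_+\Big/S_g\Big\},$$
with $f_g=1$ if $S_g=0$. Then $\sum_gf_gS_g=\min(S,A+2y)$.

Assumption 2 gives $P(i\in H_g\mid\mathcal F_g)\le Lh$. So $E[U_g\mid\mathcal F_g]\le LhS_g$, and the bound on $E\tilde U$ follows.

If some $f_g<1$, then $S>A+2y$. On $\mathcal O$, Lemma A.1 then gives $A+2y=\sum_gf_gS_g\le Q+2\tilde U$. This is impossible on the stated event. ∎

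The next two lemmas use the setting of Section 3.2. For any law in $\mathcal P$, conditional independence gives $E[n_g^2\mid\mathcal F_g]\le(1+hN)E[n_g\mid\mathcal F_g]$. Thus $E\sum_gn_g^2\le N(1+hN)$, and
$$\max_gn_g=o_P(N). \tag{A.1}$$

Under the benchmark, $\bar M\asymp NT$, and the never-treated share is bounded away from zero with probability tending to one. So $P_\vartheta(\mathcal O)\to1$.

The number of untreated cells in periods $1,\dots,T$ is $n_0=\sum_i\min(G_i-1,T)$. It has mean $(1-q)\bar M$ and variance at most $T\bar M$. Also, $K$ is binomial and $|M-n_0|\le eK+T$. Hence $K/\bar K$, $n_0/\bar M$ and $M/\bar M$ tend to one in probability. For $e=0$,
$$s^2=K^{-2}\sum_g\big(n_g+n_g^2/|C_g|\big)\ge 1/K,$$
and under the benchmark $s\sqrt{\bar K}\to1$ and $\hat\kappa/\kappa\to1$ in probability.

**Lemma A.3.** *Let $e=0$, $B=K^{-1}\sum_ib_i$ and $\nu_Q=Q/\sqrt{2M}$. For all fixed $\bar\nu,\eta>0$,*
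$$\sup_{P\in\mathcal P}P\big(\mathcal E,\ \nu_Q\le\bar\nu,\ KB^2>\hat\kappa(\nu_Q+\eta)\big)\to0 .$$

**Proof.** Take any sequence of laws in $\mathcal P$. Stochastic orders below refer to the event $\mathcal E\cap\{\nu_Q\le\bar\nu\}$.

*Step 1: the design.* On this event $M\asymp NT$. By (A.1), $\rho=\max_gn_g/|C_g|=o_P(1)$. The number of cells at risk is $n_R=M+K+T=M(1+o(1))$.

Let $h_{ig}=P(G_i=g\mid\mathcal F_g)$ and $\tilde K=\sum_g\sum_{R_g}h_{ig}$. By conditional independence,
$$E\exp\big\{xK-(\exp(x)-1)\tilde K\big\}\le1\quad\text{for every real }x.$$
The exponent is therefore bounded above in probability. Apply this with small positive and small negative $x$. Since $K\ge\underline K\to\infty$, we get $\tilde K/K=1+o_P(1)$.

*Step 2: the hidden cells.* Put $A=\bar\nu\sqrt{2NT}$, so that $Q\le A$. Apply Lemma A.2 with $y=A/2$. Since $P(\tilde U\ge y)\le4h\to0$, all $f_g$ equal one outside an event of vanishing probability. It follows that $U=O_P(hA)$ and, by Lemma A.1, that $S\le Q+o_P(A)$.

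The martingale sum
$$\sum_gf_g\sum_{R_g}\big(1\{G_i=g\}-h_{ig}\big)r_{ig}$$
has variance at most $hE\sum_gf_gS_g\le2hA$. Lemma A.1 also gives $|\sum_g\sum_{D_g}(b_i-r_{ig})|\le\rho\sqrt{KU}$. Therefore
$$\sqrt K\,B=K^{-1/2}\sum_g\sum_{R_g}h_{ig}r_{ig}+o_P(\sqrt{hA}).$$

*Step 3: the selection term.* The residuals sum to zero, so we may subtract $\tilde K/n_R$ from each $h_{ig}$. Since $h_{ig}^2\le h\,h_{ig}$, Cauchy–Schwarz gives
$$\Big(\sum_g\sum_{R_g}h_{ig}r_{ig}\Big)^2\le\big(h\tilde K-\tilde K^2/n_R\big)S .$$
Combining the three steps,
$$KB^2\le(h-K/M)Q+o_P(hA)=\hat\kappa\nu_Q+o_P(hA).$$
Finally, $hA=O(\hat\kappa)$ on $\mathcal E$. ∎

**Lemma A.4.** *Let $\nu_N\ge0$ converge to a finite $\nu$. In (3.1), choose $a\ge0$ so that $v=a^2\pi'(1-\pi')$ equals $\nu_N\sqrt{2/\bar M}$. Put $B_0=a(1-\pi')$.*

*(i) $\bar KB_0^2=\kappa\nu_N/(1-h)$. Under $P_\vartheta^\pm$, $\theta=\vartheta\mp B_0(1+o_P(1))$, with no remainder when $e=0$.*

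*(ii) The likelihood ratios $\Lambda_\pm=dP_\vartheta^\pm/dP_\vartheta$ of the data depend only on the dates and the untreated cells, and not on $\vartheta$. Under $P_\vartheta$,*
$$\log\Lambda_\pm\xrightarrow{d}N(-\nu^2/2,\nu^2),\qquad E|\Lambda_+-\Lambda_-|\to0 .$$

**Proof.** After averaging over $\xi$, the hazard is $h\pi=q$, so the dates have their benchmark distribution. The likelihood of $G_i=g$ is $h\xi_{ig}\prod_{t<g}(1-h\xi_{it})$, and that of never adopting is $\prod_{t\le T}(1-h\xi_{it})$. Given the dates, the $\xi_{it}$ are thus independent. They are Bernoulli$(\pi')$ before adoption, equal to one at adoption, and Bernoulli$(\pi)$ afterwards. These facts hold for any $a$.

(i) We have
$$\frac{B_0^2}{v}=\frac{1-\pi'}{\pi'}=\frac{h-q}{q(1-h)}$$
when $v>0$, which gives the first claim. The untreated change at adoption is $\pm B_0$. Given the dates, the next $e$ untreated changes contribute to $\theta$ a term with mean $O(aq)$ and variance $O(a^2/K)$. This term is $o_P(B_0)$, because $B_0\asymp a$.

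(ii) Only the $n_0$ untreated cells change distribution. Under $P_\vartheta$ they are iid standard normal variables $Z_j$. Let $x$ denote the variable (3.1) with $\xi\sim\text{Bernoulli}(\pi')$. It has mean zero and variance $v$, and $|x|\le a$. Then $\Lambda_\pm=\prod_j(1+Y_j)$, where
$$1+Y_j=E_x\exp(xZ_j-x^2/2).$$
Expansion in Hermite polynomials gives
$$Y_j=\tfrac v2(Z_j^2-1)+Y_j',\qquad EY_j'=0,\qquad E(Y_j')^2=\sum_{l\ge3}\frac{(Ex^l)^2}{l!}=O(v^3).$$
Since $\bar Mv^3\to0$, both $\sum_jY_j'$ and $\sum_j(Y_j')^2$ are $o_P(1)$.

Let $W_0=\sum_j(Z_j^2-1)/\sqrt{2\bar M}$, which is asymptotically standard normal. Then
$$\sum_jY_j=\nu W_0+o_P(1),\qquad \sum_jY_j^2=\nu^2+o_P(1),\qquad \max_j|Y_j|=o_P(1).$$
Hence $\log\Lambda_\pm=\nu W_0-\nu^2/2+o_P(1)$, with the same $W_0$ for both signs. Each $\Lambda_\pm$ has mean one, as does its limit in distribution, so both sequences are uniformly integrable. Their difference therefore tends to zero in mean. ∎

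Two further facts are used below. First, every realization of $\xi$ defines a law in $\mathcal P$. An honest interval therefore misses $\theta$ with probability at most $\alpha+o(1)$ under $P_\vartheta^\pm$, uniformly in $\vartheta$.

Second, we use the asymptotic Neyman–Pearson lemma. Suppose $\log(dP'/dP)\xrightarrow{d}N(-\Delta^2/2,\Delta^2)$ under $P$. If a sequence of events has limiting probabilities $x$ under $P$ and $x'$ under $P'$, then
$$\Phi(z_x-\Delta)\le x'\le\Phi(z_x+\Delta). \tag{A.2}$$
We pass to subsequences whenever limits are needed.

**Proof of Theorem 1.** Apply Lemma A.2 with $y=u/4$. On $\mathcal O\cap\{Q\le A,\ \tilde U<y\}$, Lemma A.1 gives $\|b\|^2\le4U=4\tilde U<u$. By Markov's inequality,
$$P(\tilde U\ge y)\le Lh(A+2y)/y=Lh(2+4A/u).\qquad∎$$

**Proof of Theorem 2.** Condition on dates for which $\mathcal O$ holds, and stack the comparison cells. Let $\Pi$ be the projection onto the regression residuals. It has rank $M\le NT$. With error vectors $\varepsilon_1$ and $\varepsilon_2$,
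$$\hat Q=Q+\mu'\Pi\varepsilon_1+\mu'\Pi\varepsilon_2+\varepsilon_1'\Pi\varepsilon_2 .$$
The last three terms have mean zero and are uncorrelated. So $\hat Q$ has mean $Q$ and variance at most $2\sigma^2Q+\sigma^4NT$.

Put $A=\lambda\sigma^2\sqrt{NT}$. If $Q>A$, passing requires $\hat Q\le Q/2$. By Chebyshev's inequality, this has probability at most
$$\frac{8\sigma^2}A+\frac{4\sigma^4NT}{A^2}=\frac8{\lambda\sqrt{NT}}+\frac4{\lambda^2}.$$
Theorem 1 with $u=\eta^2\sigma^2$ covers the case $Q\le A$. This proves (i).

Under parallel trends $Q=0$, and Chebyshev's inequality gives (ii). Part (iii) follows from (i) and $|w'b|\le\|w\|\|b\|$. ∎

**Proof of Theorem 3.**

*Part (ii).* Use Lemma A.4 with $\vartheta=0$ and $\nu_N=\nu$. Put $y=(c/2)\sqrt{\kappa\nu/\bar K}$. Honesty gives
$$P_0^+(\inf I\le-y)\ge1-\alpha-o(1),\qquad P_0^-(\sup I\ge y)\ge1-\alpha-o(1).$$
The two laws of the data merge in total variation. Hence $P_0^+(\operatorname{length}(I)\ge2y)\ge1-2\alpha-o(1)$. Now apply (A.2).

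*Part (i).* Each adopter's error in its adoption period enters $\hat\theta$ with coefficient $1/K$. The map from one-period changes to long differences has norm at most $L$. Hence $1/K\le s^2\le2L^2/K$ on $\mathcal O$.

Suppose $\bar K^2/\bar M\not\to0$. Then $\kappa$ is bounded away from zero along a subsequence. Part (ii) with large $\nu$ shows that, along it, any honest interval is at least twice as long as the usual one with probability bounded away from zero.

Suppose instead that $\bar K^2/\bar M\to0$. Then $h\sqrt{NT}\asymp\bar K/\sqrt{\bar M}\to0$. Add and subtract an independent standard normal variable from each observed change. This produces two halves that satisfy Assumption 3 with $\sigma^2=2L^2$.

Choose $\lambda\to\infty$ and $\eta\to0$ so that $\zeta\to0$. If the test passes, report the usual interval extended by $\eta\sigma/\sqrt K=o(s)$. Otherwise report $\mathbb R$. By Theorem 2, this interval is honest, and the test passes with $P_0$-probability tending to one. ∎

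**Proof of Theorem 4.**

*Preliminaries.* For all $\omega>0$ and $\nu\ge0$,
$$\sqrt{\kappa\nu}\le\omega\nu+\frac{\kappa}{4\omega}. \tag{A.3}$$
For $\nu\le\Delta$, we also have $\omega\nu+\sqrt{\Delta^2-\nu^2}\le\Delta\sqrt{1+\omega^2}$. The minimizer in (3.2) satisfies $\kappa/(4\omega^2)=\Delta\omega/\sqrt{1+\omega^2}$. Taking $\nu$ equal to this common value makes both inequalities equalities. This proves the equality in (3.2), and shows that $\ell\le2\Delta\sqrt{1+\omega^2}$ at the minimizer.

The left side of (3.3) is jointly continuous in $(\kappa,c)$. It decreases strictly from $1-\beta$ to zero as $c$ increases from zero. So $c(\kappa)$ is well defined and continuous.

Given the dates, $(\hat\theta-\theta)/s=B/s+Z$, where $Z$ is standard normal and $|B|/s\le\sqrt K|B|$. The statistic $J$ is noncentral chi-square with $M$ degrees of freedom and noncentrality $Q$. It is independent of $Z$, which involves only adoption cells and comparison-group means. On $\mathcal E$, the conditional law of $W-\nu_Q$ therefore tends to $N(0,1)$, uniformly over $\nu_Q\le\bar\nu$. Moreover, $W$ is stochastically increasing in $Q$.

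*Honesty of $\underline\theta^*$.* First hold $\bar W$ fixed, and choose $\bar\nu$ with $\Phi(\bar W-\bar\nu)<\alpha$. Given dates in $\mathcal E$ with $\nu_Q>\bar\nu$, the bound is finite with probability at most $\alpha+o(1)$.

For $\nu_Q\le\bar\nu$, Lemma A.3 and (A.3) give
$$B/s\le\omega(\nu_Q+\eta)+\hat\kappa/(4\omega)$$
outside a set of dates with vanishing probability. Noncoverage then requires
$$\frac{Z-\omega(W-\nu_Q)}{\sqrt{1+\omega^2}}>z_{1-\alpha}-\eta .$$
This has conditional probability at most $\alpha+\eta+o(1)$, uniformly in $\omega$. Since $\eta$ is arbitrary, the bound is honest for each fixed $\bar W$. By a diagonal argument, it remains honest if $\bar W\to\infty$ slowly enough.

*Precision of $\underline\theta^*$.* Under $P_0$, $B=Q=0$. With probability tending to one,
$$\frac{\theta-\underline\theta^*}{s}=\ell(\hat\kappa,\Delta)+\sqrt{1+\omega^2}\Big(\frac{\omega W-Z}{\sqrt{1+\omega^2}}-z_p\Big).$$
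The first formula in (3.2) shows that $\ell(\hat\kappa,\Delta)/\ell(\kappa,\Delta)\to1$ in probability. Also $s\sqrt{\bar K}\to1$ and $\ell(\hat\kappa,\Delta)\le2\Delta\sqrt{1+\omega^2}$. The probability in part (i) therefore tends to $\Phi(z_p)=p$.

*Lower bound in (i).* Let $\nu_N$ attain the maximum in (3.2), and pass to a subsequence along which it converges. Put
$$\vartheta=-\sqrt{(\Delta^2-\nu_N^2)/\bar K}.$$
By Lemma A.4(i), $\theta\le-\ell(\kappa,\Delta)/\sqrt{\bar K}$ under $P_\vartheta^+$. So the event $\{\underline\theta>-\ell(\kappa,\Delta)/\sqrt{\bar K}\}$ has $P_\vartheta^+$-probability at most $\alpha+o(1)$.

Under $P_0$ and given the dates, $\log(dP_\vartheta/dP_0)$ is $N(-K\vartheta^2/2,K\vartheta^2)$ and independent of $\Lambda_+$. Hence
$$\log(dP_\vartheta^+/dP_0)\xrightarrow{d}N(-\Delta^2/2,\Delta^2).$$
By (A.2), the same event has limiting $P_0$-probability at most $\Phi(\Delta-z_{1-\alpha})=p$. Since $\theta=0$ under $P_0$, this is the claim.

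*Honesty and length of $I^*$.* Given dates in $\mathcal E$, the noncoverage probability is
$$P(W\le z_{1-\beta}\mid G)\ \psi_{c(\hat\kappa)}(|B|/s).$$
For $\nu_Q>\bar\nu$ with $\bar\nu$ large, the first factor is at most $\alpha+o(1)$. For $\nu_Q\le\bar\nu$, outside the event in Lemma A.3, the product is at most
$$\Phi(z_{1-\beta}-\nu_Q-\eta)\ \psi_{c(\hat\kappa)}\Big(\sqrt{\hat\kappa(\nu_Q+\eta)}\Big)+\eta+o(1)\le\alpha+\eta+o(1).$$
Thus $I^*$ is honest. Under $P_\vartheta$, the pre-test passes with probability tending to $1-\beta$, and $c(\hat\kappa)s\sqrt{\bar K}\to c(\kappa_0)$. Neither statement depends on $\vartheta$.

*Lower bound in (ii).* Let $\nu$ attain the maximum in (3.3) at $\kappa_0$ and $c(\kappa_0)$. Put $x=\sqrt{\kappa_0\nu}$. Since $\Phi(z_{1-\beta}-\nu)\ge\alpha$, we have $\nu\le z_{1-\alpha}+z_{1-\beta}$, and so $x<c(\kappa_0)$.

Suppose an honest $I$ meets the length requirement for some $c<c(\kappa_0)$. Increasing $c$ if necessary, assume $c>x$. Let $F$ be the event that $I$ has length at most $2c/\sqrt{\bar K}$.

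Use Lemma A.4 with $\nu_N=\nu$. Draw $\vartheta\sim N(0,1)$ and a uniform sign. Write $\bar E$ for expectation when $\vartheta\sim N(0,1)$ and the data follow $P_\vartheta$. The average noncoverage under $P_\vartheta^\pm$ is at least
$$\bar E\Big[\min(\Lambda_+,\Lambda_-)\,1_F\cdot\tfrac12\big(1\{\vartheta-B_0\notin I\}+1\{\vartheta+B_0\notin I\}\big)\Big]-o(1). \tag{A.4}$$
Under $\bar E$, the posterior of $\vartheta$ is normal with variance $1/(K+1)$.

For $c\ge x\ge0$, an interval with half-length $c$ and center $y$ has, under $\frac12N(x,1)+\frac12N(-x,1)$, probability
$$\tfrac12\big\{\Phi(c-x+y)+\Phi(c-x-y)+\Phi(c+x+y)+\Phi(c+x-y)\big\}-1 .$$
This is at most $1-\psi_c(x)$, because $\Phi(t+y)+\Phi(t-y)\le2\Phi(t)$ for $t\ge0$. Since $K/\bar K\to1$ and $B_0\sqrt{\bar K}\to x$, the posterior mean of the last factor in (A.4) is at least $\psi_c(x)-o_P(1)$ on $F$.

By Lemma A.4(ii) and (A.2),
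$$\bar E[\min(\Lambda_+,\Lambda_-)1_F]\ge\Phi(z_{1-\beta}-\nu)-o(1).$$
The likelihood ratios are uniformly integrable. So the limit inferior of (A.4) is at least
$$\Phi(z_{1-\beta}-\nu)\,\psi_c(x)>\Phi(z_{1-\beta}-\nu)\,\psi_{c(\kappa_0)}(x)=\alpha .$$
This contradicts honesty. ∎
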